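\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.2cm,bottom=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The complexity of the existence and uniqueness\\ of a dynamic power price equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Troha and Hauser model the power price as an equilibrium between producers, whose plants have capacity and ramping constraints, and consumers with inelastic demand. Their players plan as if demand were known. We study the dynamic market, in which demand is a function of an observed finite Markov chain, and determine how hard it is to decide whether an exact equilibrium exists. On a finite horizon written in unary, with risk neutral players or a common constant production cost, the problem is solvable in polynomial time for at most three plants, PSPACE-complete for four, and EXPTIME-complete for five or more. On an infinite horizon with a common constant cost, it is decidable for at most three plants and undecidable for four or more. The lower bounds hold for fixed plants that differ only in capacity, in a convex model without start-up decisions, losses or a network. For risk neutral players on a finite horizon, with state-dependent costs, deciding whether the first spot price is unique is PSPACE-hard for four plants and EXPTIME-complete for five or more.
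\end{abstract}

{\footnotesize\noindent\textbf{Key words.} electricity, dynamic equilibrium, ramping constraints, mean-variance, computational complexity, undecidability.}

\section{Introduction}

Equilibrium models explain the price of electricity by the decisions of those who produce and consume it. A power plant can change its output only gradually, so it matters what is known about future demand when these decisions are taken. In this respect the models fall into three groups: static, rolling, and dynamic.

Static models treat future demand as known. Building on the mean-variance equilibrium of \cite{bl}, Troha and Hauser \cite{th1} gave such a model for the term structure of the power price, with capacity and ramping constraints for every plant. They proved that an equilibrium exists under a strict feasibility assumption and gave conditions for its uniqueness. In \cite{th2} they computed it by quadratic programming for several hundred plants.

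Rolling models solve a new static problem whenever the forecast changes. This is how \cite{th1} proposes to handle uncertainty. The approach has known weaknesses. Uniform prices need not support a rolling dispatch \cite{gct}, and under ramping constraints a system that can serve every scenario with foresight may be unable to do so without it \cite{lorca}.

In dynamic models the players plan for every contingency. A model with ramping frictions and Brownian demand is solved in \cite{chomeyn}, and \cite{fp} proves welfare theorems for risk averse players on scenario trees. Troha and Hauser set the dynamic approach aside because of its computational cost. It is natural to ask whether this cost can be avoided, since their constraints are very simple and a Markov demand suggests dynamic programming.

Known hardness results do not answer this question. Two-stage stochastic linear programs are \#P-hard \cite{ds,hkw,buchheim}, and multistage programs with decision-dependent probabilities are PSPACE-hard \cite{ds}. Stability of linear model predictive control \cite{lofberg} and the existence of polyhedral invariants of linear transition systems \cite{monniaux2} are undecidable. These reductions are free to choose the coefficients of the problem. In the market of \cite{th1} the coefficients of the dispatch constraints are fixed and equal to $0$ or $\pm1$. Once the plants are given, feasibility depends on a single number per period, the demand.

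We show that this number is enough to make four plants carry out arbitrary computations. Let demand be a function of an observed finite Markov chain. Suppose either that all plants have the same constant cost, or that the horizon is finite and the players are risk neutral. Theorem \ref{thm:exist} gives the complexity of deciding whether an equilibrium exists, for every number $n$ of plants.
\begin{center}
\begin{tabular}{l|ccc}
 & $n\le3$ & $n=4$ & $n\ge5$\\\hline
finite horizon (in unary) & polynomial time & PSPACE-complete & EXPTIME-complete\\
infinite horizon & decidable & undecidable & undecidable
\end{tabular}
\end{center}
The lower bounds hold for fixed plants. For $n=4$ these have ramping limit $1$ and capacities $128$, $256$, $384$ and $512$. Every demand path in the hard markets can be met if it is known in advance, so the difficulty is due entirely to the lack of foresight.

Theorem \ref{thm:unique} gives the same finite horizon lower bounds for the uniqueness and the value of the first spot price, with risk neutral players and state-dependent costs. It follows, without any unproved hypothesis, that no polynomial time scheme reproduces that price in all such markets with five plants. All our results concern exact equilibria. The hard markets are not strictly feasible, and we claim no lower bounds for approximate market clearing.

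The main new step is to show that an oscillating demand can test the total output of any chosen set of plants. With such tests and a convexity argument, $n$ plants simulate a game on $n-2$ real registers. To compute in this game we use tangents of a parabola. Several ingredients are borrowed. The backward recursion for feasible states is classical \cite{bertsekas}. Minsky \cite{minsky} encoded counters by prime powers, and Monniaux \cite{monniaux1} placed the states of a machine on a parabola to protect them from convex combinations. We also use the midpoint recursion of Savitch \cite{savitch}. The doubling step in Lemma \ref{lem:exp} was suggested by the large shadows of deformed products \cite{az} and by the composition of differences of convex functions \cite{hartman}.

Section \ref{sec:model} describes the dynamic market. Section \ref{sec:analysis} proves the upper bounds, constructs the simulation, and applies it to existence and uniqueness. Section \ref{sec:concl} contains concluding remarks.

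\section{Problem description}\label{sec:model}

The market has a finite set $P$ of producers and a finite set $C$ of consumers. The delivery periods are $j\in J$, where $J=\{0,\dots,T'\}$ or $J=\{0,1,\dots\}$. All players observe a time-homogeneous Markov chain $(X_j)$ with finitely many states and a given initial state. It generates the filtration $(\mathcal F_j)$, and the demand in period $j$ is $D(X_j)\ge0$.

The price at time $i\le j$ for delivery in period $j$ is an $\mathcal F_i$-measurable variable $\Pi(i,j)$, so that $\Pi(j,j)$ is the spot price. Each player $k\in P\cup C$ chooses $\mathcal F_i$-measurable forward positions $V_k(i,j)$, $i<j$, and gains
\[
Y_k=\sum_{j\in J}\theta^j\sum_{i<j}V_k(i,j)\big(\Pi(j,j)-\Pi(i,j)\big),
\]
where $\theta\in(0,1]$ is a discount factor. On the infinite horizon we require that $\theta<1$ and that the prices and the sums $\sum_{i<j}|V_k(i,j)|$ are uniformly bounded. Player $k$ takes prices as given and maximizes
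\[
\mathbb E[P_k]-\tfrac12\lambda_k\operatorname{Var}[P_k],
\]
where $\lambda_k\ge0$ and the profit $P_k$ is defined below.

\subsection{Producer}

There are $n$ power plants, of which producer $p$ owns a set $R^p$. The output of plant $r$ is an adapted process that satisfies the capacity and ramping constraints of \cite{th1},
\begin{equation}\label{eq:plant}
0\le W_r(j)\le\overline W_r,\qquad -\Delta_r^-\le W_r(j+1)-W_r(j)\le\Delta_r^+,
\end{equation}
with $\Delta_r^\pm\ge0$. Fuel and emission certificates are bought on the spot market and cost $G_r(X_j)$ per unit of output. The profit is
\[
P_p=Y_p+\sum_{j\in J}\theta^j\sum_{r\in R^p}\big(\Pi(j,j)-G_r(X_j)\big)W_r(j).
\]

\subsection{Consumer}

Consumer $c$ must serve a share $p_c\ge0$ of the demand, where $\sum_c p_c=1$. The profit is
\[
P_c=Y_c-\sum_{j\in J}\theta^j\,\Pi(j,j)\,p_c\,D(X_j).
\]

\subsection{Size of the input}

A market is specified by its plants, its players, and the list of states and transition probabilities of the chain, with the demand and costs in each state. All data are rational and written in binary. A finite horizon is written in unary, as it is in a static model that lists a forecast for every period. For the standard facts on complexity and linear programming used below, see \cite{papa,schrijver}.

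\section{Analysis of the model}\label{sec:analysis}

An adapted process $W$ that satisfies (\ref{eq:plant}) and
\begin{equation}\label{eq:clear}
\sum_{r=1}^nW_r(j)=D(X_j),\qquad j\in J,
\end{equation}
almost surely is called a \emph{feasible dispatch}.

\begin{definition}
A \emph{competitive equilibrium} (CE) consists of prices, outputs and forward positions such that the decisions of every player are optimal at these prices, (\ref{eq:clear}) holds, and $\sum_kV_k(i,j)=0$ for all $i<j$.
\end{definition}

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{enumerate}
\item[(a)] There is a constant $G$ such that $G_r(\cdot)=G$ for all $r$.
\item[(b)] The horizon is finite and $\lambda_k=0$ for all $k$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:ce}
Under Assumption \ref{ass}, a CE exists if and only if a feasible dispatch exists. In case (b), let $\Phi(e)$ be the least expected discounted cost of a feasible dispatch when $e$ is added to the demand of period $0$. Then the set of equilibrium values of $\Pi(0,0)$ is the subdifferential $\partial\Phi(0)$.
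\end{lemma}

\begin{proof}
Every CE contains a feasible dispatch. In case (a), set all prices equal to $G$. No decision then affects any profit, so a feasible dispatch with zero forward positions gives a CE.

In case (b), cost minimization is a linear program with one variable for each plant and each history of positive probability. A risk neutral producer optimizes production and trading separately. By duality, a feasible dispatch maximizes the expected profit of every plant if and only if it solves this program and the spot prices, weighted by discounted probabilities, are optimal multipliers of (\ref{eq:clear}). Such a pair exists whenever the program is feasible. The forward prices $\Pi(i,j)=\mathbb E[\Pi(j,j)\mid\mathcal F_i]$ make zero positions optimal. Finally, the optimal multipliers of one constraint of a linear program form the subdifferential of its value with respect to the right-hand side of that constraint.
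\end{proof}

\subsection{Upper Bounds}

Let $K_h(s)$ be the set of output vectors in state $s$ from which demand can be met for $h$ further periods. Write $s\to s'$ if this transition has positive probability. Then
\begin{equation}\label{eq:rec}
\begin{aligned}
K_0(s)&=\{w:0\le w\le\overline W,\ \textstyle\sum_rw_r=D(s)\},\\
K_{h+1}(s)&=K_0(s)\cap\bigcap_{s\to s'}\big(K_h(s')-Z(s,s')\big),
\end{aligned}
\end{equation}
where $Z(s,s')=\{y:-\Delta^-\le y\le\Delta^+,\ \sum_ry_r=D(s')-D(s)\}$ and $K-Z=\{w-y:w\in K,\ y\in Z\}$.

\begin{proposition}\label{prop:upper}
On a finite horizon, the existence of a feasible dispatch can be decided in exponential time for all $n$, in polynomial space for $n=4$, and in polynomial time for $n\le3$. For $n\le3$ it is also decidable on the infinite horizon.
\end{proposition}

\begin{proof}
The feasible dispatches are the solutions of a system of linear inequalities of exponential size. This gives the first claim.

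Let $n=3$, adding plants of capacity zero if necessary. Consider sets of the form $\{w:l\le w\le u,\ \sum_rw_r=D\}$. Apart from the empty set, these are the possibly degenerate polygons whose edges are parallel to differences of unit vectors. The class is therefore closed under intersection, negation and Minkowski addition. On a nonempty set of this form, $w_r$ ranges over
\[
\Big[\max\Big(l_r,\,D-\sum_{i\ne r}u_i\Big),\ \min\Big(u_r,\,D-\sum_{i\ne r}l_i\Big)\Big],
\]
and these ranges add under Minkowski addition. Hence every nonempty $K_h(s)$ is described by six numbers. They lie between zero and the capacities, and they are multiples of $1/q$, where $q$ is a common denominator of the data. So (\ref{eq:rec}) can be evaluated in polynomial time. Moreover, the sets decrease in $h$ and can take only finitely many values, so the recursion reaches a fixed point. A feasible dispatch exists on the infinite horizon if and only if the limiting set of the initial state is nonempty.

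Let $n=4$. All polytopes in (\ref{eq:rec}) lie in three-dimensional hyperplanes. We represent them by lists of vertices, with unreduced fractions as coordinates. The recursion consists of polynomially many operations, each of which intersects two polytopes or adds a polytope with boundedly many vertices. By Euler's formula, a polytope with $v$ vertices in three dimensions is defined by $O(v)$ inequalities, and $f$ inequalities give $O(f)$ vertices. Thus each operation multiplies the largest number of vertices by at most a constant.

A vertex of a sum is a sum of two vertices. A vertex of an intersection is the only common point of the affine hulls of two faces, each spanned by at most four vertices. So each operation also multiplies the largest bit length by at most a constant, and all lists have at most exponential length.

Each operation can be carried out in space logarithmic in the length of its input. We enumerate the candidates just described, discard in the case of an intersection those outside either polytope, and discard duplicates and convex combinations of other candidates. By Carath\'eodory's theorem this requires only loops over tuples of bounded length and signs of fixed polynomials in their coordinates. Integer addition, multiplication and comparison need logarithmic space. We do not store the lists, but recompute each bit when it is requested. This recursion has polynomial depth and uses polynomial space at each level.
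\end{proof}

Plants with proportional parameters $(\overline W_r,\Delta_r^-,\Delta_r^+)$ can be merged without affecting feasibility. In Proposition \ref{prop:upper} one may therefore read $n$ as the number of types of plant.

\subsection{Demand Paths as Tests}

From now on we fix $n\ge4$ and use the plants
\begin{equation}\label{eq:fleet}
\Delta_r^-=\Delta_r^+=1,\qquad\overline W_r=2Mr\quad(r=1,\dots,n),\qquad M=4n^2.
\end{equation}
A \emph{base point} is a vector $p\in\mathbb Z^n$ with $|p_r-Mr|<M/2$ for all $r$. Put $\eta=1/(4Mn^2)$. We write $\xi(S)=\sum_{r\in S}\xi_r$, and $\mathbf 1_S$ for the indicator vector of $S$. A \emph{test} is an inequality $\xi(S)\le b$ or $\xi(S)\ge b$, where $b$ is rational and $S$ is a nonempty proper subset of $\{1,\dots,n\}$.

\begin{lemma}\label{lem:test}
Given a base point $p$ and a test with $|b|\le\eta$, one can compute a demand path $D_0=\sum_rp_r,D_1,\dots,D_\tau$, with $\tau\le Mn^2$, such that
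\begin{enumerate}
\item if the path can be met from the initial outputs $p+\xi$, then $\xi$ passes the test;
\item if $\sum_r\xi_r=0$, $\|\xi\|_\infty\le\eta$ and $\xi$ passes the test, then the path can be met from $p+\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only vectors with $\sum_r\xi_r=0$ matter, so by passing to the complement we may assume that $n\notin S$. By the reflection $W\mapsto\overline W-W$ we may assume that the test is $\xi(S)\le b$. Let $s=\max S$.

We define directions $\sigma_t=\pm1$ and nominal outputs $\hat W(t)$, starting from $\hat W(0)=p$. In step $t$ every nominal output moves by $\sigma_t$, unless this would take it outside $[0,\overline W_r]$. In that case it stays where it is, and we call the plant \emph{blocked}. There are $s$ phases. In phase $r$ the direction is up if $r\in S$ and down otherwise, and the phase ends with the first step in which plant $r$ is blocked.

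Up to the end of phase $r$ we have $|\sigma_1+\dots+\sigma_t|\le Mr+M/2$. The nominal outputs of all later plants therefore stay at distance at least $1$ from both bounds. Consequently, phase $r$ has between $2$ and $2Mr$ steps, and the total number of steps is $\tau\le Mn^2$. The plants that are first blocked in an up step are exactly those in $S$.

Let $U$ be the number of up steps before the last step, so that $U\ge|S|$. Define $D_t=\sum_r\hat W_r(t)+e_t$, where
\[
e_0=0,\qquad e_t-e_{t-1}=-\sigma_t\eta\quad(t<\tau),\qquad e_\tau-e_{\tau-1}=U\eta-b.
\]
The last step is an up step. Hence the increments of $e$ over all up steps sum to $-b$. For outputs $W$ we write $\delta_r(t)=W_r(t)-\hat W_r(t)$.

To prove point 1, let $\chi_r(t)=1$ if plant $r$ is blocked after step $t$ and this first happens in an up step. Let $\chi_r(t)=0$ otherwise. We claim that
\begin{equation}\label{eq:cut}
\mathbf 1_{\{\sigma_t=1\}}\big(\delta_r(t)-\delta_r(t-1)\big)\le\chi_r(t)\delta_r(t)-\chi_r(t-1)\delta_r(t-1).
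\end{equation}
If the plant is not blocked in step $t$, then $\chi_r(t)=\chi_r(t-1)$, and the ramping constraint gives $\sigma_t(\delta_r(t)-\delta_r(t-1))\le0$. If it is blocked going up, then $\chi_r(t-1)=1$ and $\delta_r(t)\le0$. If it is blocked going down, then $\chi_r(t-1)=0$ and $\delta_r(t)\ge0$. In each case (\ref{eq:cut}) follows. We sum over $t$ and $r$, using $\sum_r\delta_r(t)=e_t$, $\chi(0)=\mathbf 1_S$ and $\chi(\tau)=0$. This gives $-b\le-\xi(S)$.

To prove point 2, let every plant other than $s$ and $n$ move in the direction $\sigma_t$ as far as its constraints allow. For $r<s$, the deviation $\delta_r$ changes only during phase $r$, when it moves monotonically from $\xi_r$ to $0$. For $s<r<n$ it is constant. In any one step, the sum of these deviations thus changes by at most $\eta$.

For $t<\tau$, let plant $s$ balance the demand in up steps and plant $n$ in down steps, while the other of the two keeps its deviation. The deviation of the balancing plant changes by at most $2\eta$, in the direction $-\sigma_t$, so its ramping constraint holds. All deviations stay below $(2\tau+1)\eta<1$ in absolute value. The only capacity constraint left to check is that of plant $s$ in the last two steps, when its nominal output equals $\overline W_s$. We have
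\[
\delta_s(\tau-1)=\xi(S)-U\eta\le0.
\]
In the last step plant $s$ balances the demand again. Its output changes by $U\eta-b\in[-1,1]$, and $\delta_s(\tau)=\xi(S)-b\in[-1,0]$.
\end{proof}

\subsection{Games Played by the Power Plants}

\begin{definition}
A \emph{transfer game} is a finite directed graph with a root. Each node carries finitely many tests, and each edge is labelled by two coordinates. A position is a node together with a vector $\xi\in\mathbb R^n$ with $\sum_r\xi_r=0$. The \emph{operator} loses if $\xi$ fails a test of the node. Otherwise \emph{nature} chooses an outgoing edge, if there is one, and the operator changes the two labelled coordinates in any way that preserves their sum. A position is \emph{winning} if the operator has a strategy that never loses. It is \emph{$R$-winning} if some such strategy keeps $\|\xi\|_\infty\le R$ throughout.
\end{definition}

Let $p^0=(M,2M,\dots,nM)$.

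\begin{proposition}\label{prop:game}
Given a transfer game and an integer $R\ge1$, one can compute in polynomial time a Markov demand for the plants (\ref{eq:fleet}) with the following properties.
\begin{enumerate}
\item On the infinite horizon, the initial outputs of the feasible dispatches are exactly the vectors $p^0+\frac{\eta}{nR}\xi$ such that $\xi$ is $R$-winning at the root.
\item If the game is acyclic, the same holds on every finite horizon that is at least the number of states.
\item Every path of the demand can be met if it is known in advance.
\end{enumerate}
\end{proposition}

\begin{proof}
Rescale the game by $\eta/(nR)$ and add the tests $|\xi_r|\le\eta/n$ at every node. These imply $|\xi(S)|<\eta$ for every proper subset $S$, so we may truncate all constants $b$ to $[-\eta,\eta]$.

The chain moves uniformly to one of the successors described below. Each of its \emph{main states} has a base point $p$ and the demand $\sum_rp_r$, and we write the outputs in this state as $p+\xi$. To attach a test to a main state, we add a branch that follows the demand path of Lemma \ref{lem:test} and then stays in its last state. A feasible dispatch must pass all attached tests. A dispatch that passes them with $\|\xi\|_\infty\le\eta$ can be continued along these branches.

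Suppose that a transition between main states changes the base point by $\sigma\in\{-1,0,1\}^n$. The ramping constraints then require
\begin{equation}\label{eq:mono}
\sigma_r(\xi_r'-\xi_r)\le0\qquad\text{for all }r.
\end{equation}
This condition is also sufficient when $\|\xi\|_\infty,\|\xi'\|_\infty\le1/2$.

Every node of the game becomes a main state with base point $p^0$ and with its tests attached. The root is the initial state. Consider an edge from $v$ to $u$. Tests are available for all subsets, so we may name the coordinates in such a way that its label is $\{n-1,n\}$. For every $\sigma\in\{-1,1\}^{n-2}\times\{0\}^2$ we insert a path of main states from $v$ to $u$. Put
\[
S_i=\{i,n-1\},\quad\kappa_i=-n\sigma_i\quad(i\le n-2),\qquad S_{n-1}=\{n-1\},\quad\kappa_{n-1}=n\sum_i\sigma_i,
\]
so that $\sum_i\kappa_i\mathbf 1_{S_i}=-n\sigma$. For $i=1,\dots,n-1$ in turn, the path makes
\begin{itemize}
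\item two \emph{soft} steps, each of which changes the base point by $\sigma$, and then
\item $|\kappa_i|$ pairs of \emph{rigid} steps, which change it by $\operatorname{sgn}(\kappa_i)(\mathbf 1_{S_i}+\mathbf 1_{S_i^c})$ and $\operatorname{sgn}(\kappa_i)(\mathbf 1_{S_i}-\mathbf 1_{S_i^c})$, with the equation $\xi(S_i)=0$ tested at both ends of each step.
\end{itemize}
It ends with two more soft steps. The total change of the base point is $2n\sigma+2\sum_i\kappa_i\mathbf 1_{S_i}=0$. The path has at most $2n+4n(n-2)<M$ steps, so all its points are indeed base points.

In a rigid step, (\ref{eq:mono}) forces all deviations in $S_i$ to move weakly in one direction, while their sum stays zero. Hence none of them moves. The same applies to $S_i^c$. Thus $\xi$ changes only in soft steps.

Let $K_v$ be the set of deviations in state $v$ from which demand can be met forever. It is convex, and its elements pass the tests of $v$. Let $\xi\in K_v$. Following the path for $\sigma$, we obtain $\xi^\sigma\in K_u$ with $\sigma_i(\xi^\sigma_i-\xi_i)\le0$ for all $i\le n-2$. Some convex combination of the vectors $\xi^\sigma$ agrees with $\xi$ in the first $n-2$ coordinates. Otherwise there would be a separating vector $c$ with $\sum_{i\le n-2}c_i(\xi_i^\sigma-\xi_i)>0$ for all $\sigma$, which fails when $\sigma$ has the signs of $c$. So the operator can move from $K_v$ into $K_u$ by a transfer along the edge, and all elements of $K_v$ are winning.

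Conversely, a winning strategy gives a feasible dispatch. Along each inserted path we keep the first $n-2$ deviations constant. The last two are free in soft steps. We use them to arrange $\xi(S_i)=0$, and at the end to reach the position prescribed by the strategy. All deviations are at most $\eta$ in absolute value. This proves point 1.

If the game is acyclic, the chain is absorbed within the stated horizon, and the outputs can be kept constant afterwards. This proves point 2. Finally, a path of the chain enters at most one test branch. Since $|b|\le\eta$, some $\xi$ with $\sum_r\xi_r=0$ and $\|\xi\|_\infty\le\eta$ passes that test. Keeping this deviation in all main states proves point 3.
\end{proof}

It is convenient to describe games at a higher level. Let $d=n-2$. A \emph{program} is a game on a finite directed graph that is played with a list of at most $d$ real numbers and consists of the following moves.
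\begin{enumerate}
\item Nature chooses one of several continuations.
\item A rational linear inequality is tested, and the operator loses if it fails.
\item An invertible rational affine map is applied to the list.
\item The operator \emph{appends} a number. Nature then chooses one of several continuations, each of which keeps a prescribed sublist of at most $d$ numbers.
\item The operator \emph{splits} an entry into two summands. Nature chooses which summand replaces the entry, and each choice has its own continuation.
\end{enumerate}

\begin{lemma}\label{lem:prog}
A program can be translated in polynomial time into a transfer game, which is acyclic if the program is. If $\xi$ is winning at the root, then its first coordinates form a winning initial list. Conversely, given $R_0$ one can compute $R$ in polynomial time such that every initial list that can be won with all numbers bounded by $R_0$ extends to an $R$-winning vector.
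\end{lemma}

\begin{proof}
We keep the list $z$ in the first $d$ coordinates, padded with dummy entries, and call the other two coordinates spare. Move 1 is a node with several edges labelled by the spare pair.

A transfer between the spare coordinates, followed by a test, can force either of them to be zero. A transfer between an entry and this empty coordinate, followed by the test that the former is now zero, relocates the entry. By repeating these steps, any $d$ coordinates can be brought into the first $d$ places in any order, the other two being treated as spare. This gives move 4, in which the appended number is $\xi_{d+1}$ after a free transfer between the spare coordinates.

Let $i\in S\subseteq\{1,\dots,d\}$. Appending with the test $\xi(S\cup\{d+1\})=0$, and keeping the new number in place of $z_i$, replaces $z_i$ by $-\sum_{j\in S}z_j$. We thus obtain sign changes and the shears $z_i\mapsto z_i\pm z_j$. Two shears reduce the equation $z_i=2z_j$ to a test of one coordinate.

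Whenever an equation between two entries can be tested, it can be used to update an entry. The operator appends the new value, and nature either tests the old and new values together or continues with the new one. This is possible because $d\ge2$. So we can double and halve entries, and hence perform $z_i\mapsto z_i+qz_j$ for an integer $q$ in a number of steps linear in the bit length of $q$. Euclid's algorithm now reduces any rational linear equation between two entries to a test of one coordinate, in polynomially many steps. This gives the updates $z_i\mapsto az_i+b$ for rational $a\ne0$ and $b$. Gaussian elimination yields move 3, and hence move 2.

To split $z_d$ into $z'$ and $z_d-z'$, the operator appends $-z'$. Then $\xi_{d+2}=-\sum_{i<d}z_i-(z_d-z')$. Nature keeps $z_1,\dots,z_{d-1}$ and one of $\xi_{d+1},\xi_{d+2}$, and move 3 turns the last entry into the chosen summand.

In these constructions any departure from the intended play can be made to lose. In the intended play, all coordinates are affine functions of the entries and of the operator's choice in the current move, with coefficients of polynomial bit length. The dummy entries are zero or former entries. This gives the bound $R$.
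\end{proof}

\subsection{Existence of Solution}

All our programs use the tangents of the parabola,
\[
\ell_a(x)=2ax-a^2=x^2-(x-a)^2.
\]
Suppose that the initial list of a program is a single number $h$. We say that the program has \emph{value} $h^*$ if no $h<h^*$ is winning, while $h^*$ can be won with all numbers below a bound that is computed together with the program.

\begin{lemma}\label{lem:pspace}
Given a quantified Boolean formula, one can compute in polynomial time two acyclic programs with lists of length at most two. If the formula is true, the first has value zero and the second has positive value. If it is false, both have negative value.
\end{lemma}

\begin{proof}
We use lists $(x,y)$. At each node the winning set will have the form $\{y\ge x^2-g(x)\}$ with $g\ge0$. The final test $y\ge0$ has $g(x)=x^2$. A choice of nature between two nodes gives $\min(g_1,g_2)$. Letting the operator write $y=(y_1+y_2)/2$, by a scaling and a split, gives $(g_1+g_2)/2$. The \emph{shift} $(x,y)\mapsto(x+a,\,y+2ax+a^2)$ preserves $x^2-y$ and gives $g(x+a)$. For the property $g(x)=0$, the minimum is a disjunction and the average is a conjunction.

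Let the formula be in prenex form, with variables $b_1,\dots,b_k$ and a conjunction of $c$ clauses. We start at $x=0$. For each $i$ in turn, we combine the shifts by $0$ and by $2^i$, using a minimum if $b_i$ is existential and an average if it is universal. Both shifts lead to the same next node. After this, $x=\sum_ib_i2^i$. We combine the clauses by successive averages, and the literals of each clause by a minimum.

For a literal, nature chooses bits $b'_1,\dots,b'_k$ one at a time, except that the bit of the literal's variable is fixed so as to satisfy it. We shift by $-b_i'2^i$ for each $i$ and finally test $y\ge0$. The resulting $g(x)$ is zero if the literal is true, and at least one otherwise.

At the start, $g(0)$ is therefore zero if the formula is true, and at least $\varepsilon=2^{-k-c}$ otherwise. The first program passes from $h$ to $(0,h)$ and has value $-g(0)$. The second passes to $(0,h-\varepsilon/2)$ and has value $\varepsilon/2-g(0)$. If the operator always takes $y_1=x^2-g_1(x)$, all numbers are at most exponentially large.
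\end{proof}

\begin{lemma}\label{lem:exp}
Fix a language in EXPTIME. Given a word, one can compute in polynomial time two acyclic programs with lists of length at most three. If the word is in the language, the first has value zero and the second has positive value. Otherwise both have negative value.
\end{lemma}

\begin{proof}
\emph{Step 1: a machine.} A queue machine has states $0,\dots,K-1$ and holds a word $s_1\cdots s_L$ over the symbols $0,\dots,A-1$, where $0$ is the blank. In state $q$ it deletes $s_1$, appends a symbol $s'$, and enters a state $q'$, where $s'$ and $q'$ are determined by $(q,s_1)$.

Each entry of the computation table of a one-tape Turing machine is determined by three adjacent entries of the previous row. By remembering the last two deleted symbols, a queue machine can therefore generate the table row by row. We let it enter state $0$ only on reading an accepting symbol, after which it stays there and appends blanks. This gives a fixed queue machine with the following property. For a given input we can choose $L=2^l$ and $N=2^\nu$, with $l$ and $\nu$ polynomial in the input length, such that after $N$ steps the machine is in state $0$ with a blank word if the input is accepted, and in a nonzero state otherwise. The initial word is the input, with the head marked, followed by blanks.

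\emph{Step 2: its run as a radix expansion.} Put $B=13K$, $m=2AB$ and $\varepsilon_k=m^{-2^k}$. We encode a configuration by
\[
u=q+B\sum_{i=1}^Ls_im^{-i}\in[0,K).
\]
The code $u'$ of the next configuration satisfies $u=a(q,s_1)+u'/m$, where
\begin{equation}\label{eq:digit}
a(q,s)=q+\frac{Bs-(q'+Bs'\varepsilon_l)}{m}.
\end{equation}
Let $\mathcal A_0$ be the set of these \emph{digits}. Since $0\le q'+Bs'\varepsilon_l<K$, the digits lie in $[-K,K]$, and any two of them are at least $(B-K)/m=12K\varepsilon_0$ apart. Define
\[
\mathcal A_{k+1}=\mathcal A_k+\varepsilon_k\mathcal A_k.
\]
Then $\mathcal A_k$ consists of all sums $\sum_{t<2^k}m^{-t}a_t$ with digits $a_t$, and it is contained in $[-2K,2K]$. The initial code $u_0$ has polynomial bit length, and
\begin{equation}\label{eq:run}
u_0=\gamma^*+\varepsilon_\nu u_N\qquad\text{for some }\gamma^*\in\mathcal A_\nu.
\end{equation}
Here $u_N=0$ if the input is accepted, and $1\le u_N<K$ otherwise.

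\emph{Step 3: multiplication by $\varepsilon_k$.} Let the program $E_0$ test the equation $w'=\varepsilon_0w$ on a list $(w,w')$. In $E_{k+1}$ the operator appends $w''$, and nature runs $E_k$ on $(w,w'')$ or on $(w'',w')$. By induction, $E_k$ is winning exactly when $w'=\varepsilon_kw$. Play never returns from $E_k$, so one copy of it serves all calls.

We can now multiply or divide an entry by $\varepsilon_k$. The operator appends the result, and nature either checks it by $E_k$ or continues with it. With a third entry as working space, we can also add to $y$ the product of $\varepsilon_k$ and a rational affine function of $x$, or add to $x$ a rational multiple of $\varepsilon_k$. By (\ref{eq:digit}) and $\varepsilon_l^2=\varepsilon_{l+1}$, this allows us to test $y\ge\ell_a(x)$ for any digit $a$.

\emph{Step 4: doubling the number of digits.} We define programs $H_k$ on lists $(x,y)$. The program $H_0$ tests $y\ge\ell_a(x)$ for all $a\in\mathcal A_0$. In $H_{k+1}$, write $\varepsilon=\varepsilon_k$ and $\rho=2K\varepsilon$. The operator appends a number $w$ and splits $y=y_1+y_2$. Nature then runs $H_k$ on one of the three lists
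\begin{equation}\label{eq:three}
\Big(\frac{x-w}{\varepsilon},\,\frac{y_1}{\varepsilon^2}\Big),\qquad(x+\rho,\ y_2+2\rho w),\qquad(x-\rho,\ y_2-2\rho w).
\end{equation}
By Step 3, three entries suffice. For the last two lists we update $y_2$ first and then reuse the place of $w$. Again one copy of $H_k$ serves all calls, so $H_\nu$ has polynomial size. We claim that for every $\gamma\in\mathcal A_k$,
\begin{enumerate}
\item[(i)] every winning list of $H_k$ satisfies $y\ge\ell_\gamma(x)$;
\item[(ii)] if $|x-\gamma|\le6K\varepsilon_k$, then $(x,\ell_\gamma(x))$ is winning in $H_k$.
\end{enumerate}
For $k=0$, claim (i) is the definition, and (ii) holds because $\gamma$ is then a digit nearest to $x$. For the induction step, write $\gamma=\alpha+\varepsilon\beta$ with $\alpha,\beta\in\mathcal A_k$, and note that
\[
\ell_\gamma(x)=\ell_\alpha(x)+\ell_{\varepsilon\beta}(x-\alpha).
\]
If all three lists in (\ref{eq:three}) are winning, then
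\[
y_1\ge\ell_{\varepsilon\beta}(x-\alpha)+2\varepsilon\beta(\alpha-w),\qquad y_2\ge\ell_\alpha(x)+2\rho|\alpha-w|.
\]
Since $|\varepsilon\beta|\le\rho$, adding these inequalities gives (i).

For (ii), the operator takes $w=\alpha$ and $y_2=\ell_\alpha(x)$. The first list in (\ref{eq:three}) is then $(\tilde x,\ell_\beta(\tilde x))$ with $\tilde x=(x-\alpha)/\varepsilon$ and $|\tilde x-\beta|\le6K\varepsilon$. The other two are $(x\pm\rho,\ell_\alpha(x\pm\rho))$, and
\[
|x\pm\rho-\alpha|\le6K\varepsilon^2+2K\varepsilon+2K\varepsilon\le6K\varepsilon.
\]
All three are winning by induction. All numbers in this strategy are bounded by a constant that depends only on the machine.

By (\ref{eq:run}) and the two claims, the least winning $y$ in $H_\nu$ at $x=u_0$ is $u_0^2-\varepsilon_{\nu+1}u_N^2$. The first program passes from $h$ to $(u_0,u_0^2+h)$ and runs $H_\nu$. Its value is $-\varepsilon_{\nu+1}u_N^2$. The second program first subtracts $\varepsilon_{\nu+1}/2$ from $h$, and its value is $\varepsilon_{\nu+1}(1/2-u_N^2)$.
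\end{proof}

For the infinite horizon we use two-counter machines. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. It is undecidable whether such a machine halts when started with both counters at zero \cite{minsky}. We may assume that it empties both counters before halting.

\begin{lemma}\label{lem:halt}
Given a two-counter machine, one can compute a program on lists $(x,y)$ with the following property. If the machine halts, the initial list $(1,1)$ is not winning. Otherwise it can be won with all numbers below an absolute constant.
\end{lemma}

\begin{proof}
\emph{Scaling} by $\mu$ is the map $(x,y)\mapsto(\mu x,\mu^2y)$. Note that $\ell_{\mu s}(\mu x)=\mu^2\ell_s(x)$. In a \emph{slide} the operator may decrease $x$ and $y-2x$ by arbitrary nonnegative amounts. A slide is implemented by a change of coordinates and two splits, in which the discarded summands are tested to be nonnegative. For $s\le1$, a slide cannot increase
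\[
y-\ell_s(x)=(y-2x)+2(1-s)x+s^2.
\]

For a nonempty set $Q\subseteq\{2,3\}$, let $N_Q$ be the set of reciprocals of the positive integers whose prime factors all lie in $Q$. In the program $U_Q$ the operator slides. Nature then either tests $y\ge\ell_1(x)$, or scales by an element of $Q$ and restarts $U_Q$. By induction on $1/s$, every winning list satisfies $y\ge\ell_s(x)$ for all $s\in N_Q$.

Conversely, suppose that $0<x\le3$ and that $\ell_s(x)\le y\le x^2$ for all $s\in N_Q$. Letting $s\to0$ shows that $y\ge0$. If $x>1$ the operator slides to $(1,1)$, which is allowed because $y-2x\ge-1$. Otherwise the operator stays. The test is then passed, and the supposed inequalities hold again after scaling. So the operator wins with bounded numbers.

We encode counter values $(i,j)$ by $s=2^{-i}3^{-j}$. Each instruction gives one or two \emph{transitions}, each with a target state, a multiplier $\mu$, and a guard set $\Gamma$. Let $\pi$ be the prime of the counter concerned, and $\bar\pi$ the other prime. We set
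\[
(\mu,\Gamma)=\begin{cases}
(1/\pi,\ N_{\{2,3\}})&\text{for an increment},\\
(1,\ N_{\{\bar\pi\}})&\text{for a zero branch},\\
(\pi,\ \pi^{-1}N_{\{2,3\}})&\text{for a decrement}.
\end{cases}
\]
In a configuration with code $s$, the machine takes the unique transition of the current instruction with $s\in\Gamma$, and the new code is $\mu s$. The \emph{guard} of a transition is the corresponding program $U_Q$, preceded by a scaling by $\pi$ in the case of a decrement. Winning the guard requires $y\ge\ell_s(x)$ for all $s\in\Gamma$. This is also sufficient if $0<x\le1$ and $y\le x^2$.

The main program has a node for each state of the machine and starts in the initial state. At each of these nodes the operator first slides. In the halting state we then test $y\ge\ell_1(x)+1/16$. In any other state nature chooses a transition, and the operator writes
\[
y=\frac{36y_1+y_2}{37}.
\]
Nature either runs the guard on $(x,y_1)$, or continues in the target state with $(\mu x,\mu^2y_2)$.

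Suppose that the machine halts, and let $s_0=1,s_1,\dots,s_\tau=1$ be the codes along its run. We show by backward induction that the winning lists in the $t$-th state of the run satisfy $y\ge\ell_{s_t}(x)+\gamma_t$ for some $\gamma_t>0$. It is enough to prove this for the list after the slide. We may take $\gamma_\tau=1/16$. For $t<\tau$, the transition taken by the machine forces $y_1\ge\ell_{s_t}(x)$ and $y_2\ge\ell_{s_t}(x)+\gamma_{t+1}/\mu^2$. So we may take $\gamma_t=\gamma_{t+1}/(37\mu^2)$. Since $\ell_1(1)=1$, the list $(1,1)$ is not winning.

For the converse, call a list \emph{safe} if $0<x\le3$ and $y\ge x^2+x^4$. A safe list is winning in every state. Indeed, the operator slides to $(x,x^2+x^4)$ if $x\le1$, and to $(1,2)$ otherwise. In both cases we now have $y=x^2+x^4$ with $0<x\le1$. The halting test is passed, because $x^4+(1-x)^2\ge1/16$. At a transition the operator takes $y_1=x^2$, which wins the guard. Then $y_2=x^2+37x^4$, and the next list is safe because $\mu\le3$.

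Now suppose that the machine does not halt. As long as nature follows its run, the operator does not slide and takes $y_1=y_2=y$. The list is then $(s,s^2)$, where $s$ is the current code, and the halting state is not reached. Suppose that nature chooses a transition with $s\notin\Gamma$. Both $s$ and the elements of $\Gamma$ are reciprocals of positive integers, so the distance from $s$ to $\Gamma$ is at least $s^2/2$. Hence $y_1=s^2-s^4/4$ wins the guard. It leaves $y_2=s^2+9s^4$, and the next list is safe. All numbers in this strategy are below an absolute constant.
\end{proof}

\begin{theorem}\label{thm:exist}
Consider markets with $n$ plants that satisfy Assumption \ref{ass}, and the problem of deciding whether a CE exists.
\begin{enumerate}
\item On a finite horizon, written in unary, the problem is solvable in polynomial time for $n\le3$, PSPACE-complete for $n=4$, and EXPTIME-complete for every $n\ge5$.
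\item On the infinite horizon it is decidable for $n\le3$ and undecidable for every $n\ge4$.
\end{enumerate}
The lower bounds hold for the fixed plants (\ref{eq:fleet}), with any common constant cost, any ownership and any risk preferences. They hold even if every demand path can be met when it is known in advance.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ce} it is enough to consider the existence of a feasible dispatch. The upper bounds are in Proposition \ref{prop:upper}.

For the lower bounds in point 1, take the second program of Lemma \ref{lem:pspace} if $n=4$, and the second program of Lemma \ref{lem:exp} if $n\ge5$. Add the initial test $h\le0$. By Lemma \ref{lem:prog} and Proposition \ref{prop:game}, we obtain in polynomial time a market that has a feasible dispatch exactly when the formula is false or the word is rejected. Deciding quantified Boolean formulas is PSPACE-complete, and both complexity classes are closed under complement.

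For point 2, take the program of Lemma \ref{lem:halt} with the initial test $(x,y)=(1,1)$. The resulting market has a feasible dispatch exactly when the machine does not halt. The last claim is point 3 of Proposition \ref{prop:game}.
\end{proof}

\subsection{Uniqueness of Solution}

Troha and Hauser observe that, under mean maximization, the price fails to be unique when demand falls exactly on the boundary between two steps of the supply curve. In the dynamic market, the location of this boundary can be the value of a program.

\begin{theorem}\label{thm:unique}
Consider markets with the plants (\ref{eq:fleet}), risk neutral players, state-dependent costs, and a finite horizon written in unary, in which a CE exists.
\begin{enumerate}
\item Deciding whether $\Pi(0,0)$ is the same in all CEs is PSPACE-hard for $n=4$ and EXPTIME-complete for every $n\ge5$.
\item The same lower bounds hold for distinguishing markets with $\Pi(0,0)=0$ in every CE from markets with $\Pi(0,0)=1$ in every CE.
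\end{enumerate}
\end{theorem}

\begin{proof}
The least and greatest equilibrium values of $\Pi(0,0)$, which may be infinite, are found by linear programs of exponential size. This gives the upper bound.

Take an acyclic program with value $h^*$ and apply Lemma \ref{lem:prog} and Proposition \ref{prop:game}. The least feasible deviation of plant $1$ at the root is $z^*=\eta h^*/(nR)$, and $|z^*|\le\eta$.

Add a new initial main state with base point $p^0-\mathbf 1_{\{1\}}$ and two successors. The first is the root. The second is a main state with base point $p^0-(1,\dots,1)$, to which we attach the tests $\xi_r=0$ for all $r$. Let the horizon be the number of states. Plant $1$ has unit cost $1$ in the new initial state, and all other costs are zero.

Add $e$ to the demand of period $0$, where $|e|\le\eta$, so that the initial deviations sum to $e$. By (\ref{eq:mono}), the first successor requires $\xi_1\ge z^*$, and the second requires $\xi_r\le0$ for all $r\ge2$. Hence $\xi_1\ge\max(z^*,e)$. Equality is feasible, with $\xi_2=e-\xi_1$ and all other deviations zero. Thus
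\[
\Phi(e)=M-1+\max(z^*,e)\qquad\text{for }|e|\le\eta.
\]
By Lemma \ref{lem:ce} a CE exists, and the set of equilibrium values of $\Pi(0,0)$ is
\[
\{0\}\ \text{ if }h^*>0,\qquad[0,1]\ \text{ if }h^*=0,\qquad\{1\}\ \text{ if }h^*<0.
\]
The first programs of Lemmas \ref{lem:pspace} and \ref{lem:exp} now give point 1, and the second programs give point 2.
\end{proof}

\begin{corollary}
For $n\ge5$, no polynomial time algorithm computes $\Pi(0,0)$ with an error below $1/2$ in all markets of Theorem \ref{thm:unique} in which this price is unique, even if all unit costs are $0$ or $1$.
\end{corollary}

\begin{proof}
Such an algorithm would decide every language in EXPTIME in polynomial time. This contradicts the time hierarchy theorem.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under Assumption \ref{ass}, we have classified the existence problem for the dynamic version of the market of Troha and Hauser by the number of plants. With three plants it is solved by a recursion on six numbers per state. With four plants, ramping constraints alone make it undecidable on an infinite horizon. With five, no polynomial time method decides existence on a finite horizon or finds the risk neutral price. In particular, no efficient rolling scheme can be exact in all such markets.

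The constructions use ramping constraints that bind exactly, and demand whose law depends on an observed state. We leave open the complexity of the price in strictly feasible markets and under serially independent demand, as well as the exact complexity of uniqueness for fewer than five plants.

\end{document}
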